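# The Welfare Cost of Invitation-Depressed Monotonicity in Single-Minded Network Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation rule for a network auction is invitation-depressed monotone (ID-MON) if a winner keeps winning when she raises her bid or invites fewer neighbours. Such rules have simple strategyproof payments. We ask how much welfare they can guarantee when $k$ items are sold to single-minded bidders with public bundles. Guo et al. (2025) state that a deterministic ID-MON rule achieves the classical ratio $\sqrt k$. We show that this is impossible. The best deterministic ratio is exactly $k$, even on paths and with unlimited computation. One fair coin, however, suffices: a lottery over two polynomial-time ID-MON rules has ratio $50\sqrt k$ on every network. This is optimal up to a constant among lotteries over a bounded number of ID-MON rules, and up to $O(\sqrt{\log k})$ among all ID-MON lotteries. On networks of depth $D\le\sqrt k$, the best deterministic ratio without computational limits is exactly $D$. For every $D$, ratio $\sqrt{kD}$ is attainable deterministically in polynomial time. Our mechanisms are individually rational and strategyproof, but may run a deficit.

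## 1 Introduction

In a network auction, the seller reaches most bidders through invitations sent by other bidders [Li et al., 2017]. A strategyproof mechanism must therefore elicit both true values and full invitations. Li et al. [2020] introduced a monotonicity condition for this purpose and derived its revenue-maximizing payments. Guo et al. [2025] named the condition ID-MON and studied it alongside an invitation-promoted counterpart, IP-MON. They proposed designing network auctions by first finding an allocation rule in one of these two classes.

Their combinatorial application is the auction with single-minded bidders. Without a network, monotonicity does not worsen the polynomial-time guarantee: the greedy rule of Lehmann et al. [2002] is value-monotone and has ratio $\sqrt k$. Guo et al. run this rule on all informed bidders. Their Theorem 5.1 asserts that the resulting mechanism, Net-$\sqrt k$-APM, is strategyproof, and its proof argues that the rule is ID-MON.

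This raises a question about the class itself: *how much welfare can an ID-MON rule guarantee?* To our knowledge, no lower bound has been given. We find that the answer depends sharply on randomness and on the depth of the network. Our arguments draw on online packing [Halldórsson et al., 2002; Iwama and Zhang, 2010] and on randomized posted prices [Dobzinski et al., 2012]. Appendix A describes these connections.

### 1.1 Our Contributions

All results concern single-minded bidders with public bundles.

(1) We show that Net-$\sqrt k$-APM is not strategyproof and that no deterministic ID-MON rule can replace it. The best ratio is exactly $k$, which is achieved by serving only the highest bidder. The bound extends to every deterministic strategyproof mechanism in which a winner's price does not depend on her own report.

(2) We give a polynomial-time lottery over two ID-MON rules with ratio $50\sqrt k$ on all networks. The mechanism is strategyproof for either outcome of its coin.

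(3) We prove lower bounds of $\lfloor\sqrt{k/2}\rfloor$ for lotteries over two ID-MON rules and $\Omega(\sqrt{k/\log k})$ for arbitrary ID-MON lotteries. Neither uses a complexity assumption.

(4) We give a reduction from classical monotone rules to deterministic ID-MON rules. On networks of depth $D$, it yields ratio $\sqrt{kD}$ in polynomial time and ratio $D$ without computational limits. The latter is exactly optimal when $D\le\sqrt k$.

Proofs not given in the main text appear in the appendix.

## 2 Preliminaries

### 2.1 Network Auction Model

A seller has a set $\mathcal K$ of $k$ distinct items and invites her neighbours. Each bidder $i$ has a public nonempty bundle $S_i\subseteq\mathcal K$ and a private type $\theta_i=(v_i,r_i)$. Here $v_i\ge0$ is her value for $S_i$, and $r_i$ is the set of neighbours she can invite. She may report any nonnegative bid and any subset of $r_i$. Ties are broken by fixed orders that do not depend on reports.

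Given a reported profile $\theta$, let $N$ be the finite set of bidders reachable from the seller along invitations. As usual, the outcome does not depend on the reports of unreachable bidders. The *layer* $L_t$ consists of the bidders at distance $t$ from the seller. The *depth* is the largest such distance.

An *allocation rule* selects winners in $N$ with pairwise disjoint bundles. We write $\mathrm{SW}$ for the sum of their bids and $\mathrm{OPT}$ for the largest such sum over all feasible subsets of $N$.

**Definition 2.1 (Ratio).** A rule has ratio $\alpha$ if $\mathrm{OPT}\le\alpha\,\mathrm{SW}$ at every profile. A *lottery* is a distribution over deterministic rules, drawn independently of the reports. Its ratio is defined using expected welfare.

Utilities are quasi-linear. A mechanism is *strategyproof* (SP) if reporting one's value and inviting all neighbours is a dominant strategy. It is *individually rational* (IR) if a truthful bid gives nonnegative utility under every choice of invitations.

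For a set $B$ of bidders with weights $w_j\ge0$, define
$$
\mathrm{LP}_w(B)=\max\Big\{\sum_{j\in B}w_jx_j:\ x\ge0,\ \sum_{j\in B:\,a\in S_j}x_j\le1\ \text{ for all }a\in\mathcal K\Big\}.
$$
This value is nondecreasing in $B$ and in the weights, subadditive in $B$, and computable in polynomial time. Nonnegative item prices *cover* $j$ if the prices in $S_j$ sum to at least $w_j$. By duality, $\mathrm{LP}_w(B)$ is the least total of item prices that cover every member of $B$.

### 2.2 Monotone Allocation and Payment

**Definition 2.2 (ID-MON).** A rule is ID-MON if, with the other reports fixed, a bidder who wins with $(v_i,r_i)$ also wins with $(v_i',r_i')$ whenever $v_i'\ge v_i$ and $r_i'\subseteq r_i$.

IP-MON is the same condition with $r_i'\supseteq r_i$. No deterministic IP-MON rule has a finite ratio. Indeed, a lone bidder with a positive bid must win, and she then keeps winning after inviting a rival with an arbitrarily high bid.

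Let $v_i^*(r)$ be the infimum of the bids with which $i$ wins when she invites $r$.

**Lemma 2.1 (Li et al., 2020, Theorem 4; Guo et al., 2025, Theorem 4.2).** Consider an ID-MON rule under which each reachable bidder either can never win or has finite critical bids for all invitation sets. Charge bidders of the first kind nothing. Charge any other bidder $v_i^*(\emptyset)$ if she wins and $v_i^*(\emptyset)-v_i^*(r_i)$ if she loses. The resulting mechanism is IR and SP.

*Proof.* For a bidder of the second kind who invites $r$, truthful bidding is optimal and gives utility $\max\{v_i,v_i^*(r)\}-v_i^*(\emptyset)$. By ID-MON, this is nonnegative and nondecreasing in $r$. ∎

We also use the following standard observation.

**Lemma 2.2.** If a bidder in $L_t$ withdraws invitations, then $L_1,\dots,L_t$ are unchanged and no distance decreases.

*Proof.* A shortest path to a bidder at distance at most $t$ uses no edge leaving $L_t$. Deleting edges cannot shorten a path. ∎

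## 3 Deterministic ID-MON Allocation

### 3.1 Counterexample to Net-$\sqrt k$-APM

The *greedy rule* scans bidders in decreasing order of $v_i/\sqrt{|S_i|}$ and accepts each bidder whose bundle is still available. Net-$\sqrt k$-APM combines this rule with the payments of Lemma 2.1.

**Proposition 3.1.** Already for $k=2$, the greedy rule is not ID-MON, and Net-$\sqrt k$-APM is neither IR nor SP.

*Proof.* The seller invites bidders 1 and 2, and bidder 1 can invite bidder 3.

| Bidder | Bundle | Value | Greedy score |
|---|---|---|---|
| 1 | $\{a\}$ | 1 | 1 |
| 2 | $\{a,b\}$ | 2 | $\sqrt2$ |
| 3 | $\{b\}$ | 2 | 2 |

If bidder 1 invites bidder 3, then 3 blocks 2 and bidder 1 wins. If she does not, she loses to bidder 2, and $v_1^*(\emptyset)=\sqrt2$. Truthful behaviour therefore gives her utility $1-\sqrt2<0$, while withholding the invitation gives her $0$. ∎

The example refutes Theorem 5.1 of Guo et al. It does not affect their payment theorem for ID-MON rules.

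### 3.2 No Correction Within the Class

The *top rule* serves only the highest bidder. It is ID-MON, and it has ratio $k$ because a feasible set has at most $k$ members.

**Theorem 3.1.** The best ratio of a deterministic ID-MON rule is exactly $k$. The lower bound holds on paths on which every bidder wants either one item or all items.

The lower bound needs only the following consequence of ID-MON.

> **(W)** A bidder who wins with $(v,r)$ also wins with $(v',\emptyset)$ for every $v'>v$.

**Lemma 3.1.** Let $h\le k$ and $m$ be positive integers, let $\rho>1$, and let $1\le\alpha<\min\{h/\rho^2,\rho^m\}$. No deterministic rule satisfying (W) has ratio $\alpha$ on all paths with at most $1+hm$ bidders.

*Proof.* Fix $h$ items. The path starts with bidder 0, who wants all of them and bids 1. She is followed by bidders $1,\dots,hm$, divided into $m$ consecutive blocks of size $h$. In block $j$, each of the $h$ items is wanted by one bidder, who bids $\rho^j/h$. Everyone invites her successor.

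Suppose the rule has ratio $\alpha$. For a bidder $t$ in block $j$, let $\theta^t$ be the profile in which $t$ instead reports $(\rho^{j+1}/h,\emptyset)$. We prove by induction that $t$ loses at $\theta^t$.

Every bidder $t'$ with $1\le t'<t$ loses at $\theta^t$. Otherwise (W) would make her win at $\theta^{t'}$, contrary to the induction hypothesis. Bidder 0 conflicts with $t$. So if $t$ wins, she wins alone, and
$$\mathrm{SW}=\rho^{j+1}/h<\rho^{j-1}/\alpha .$$
But $\mathrm{OPT}\ge\rho^{j-1}$, as witnessed by block $j-1$, or by bidder 0 if $j=1$. This contradiction completes the induction.

By (W), bidders $1,\dots,hm$ all lose on the original path. There $\mathrm{SW}\le1$ and $\mathrm{OPT}\ge\rho^m>\alpha$, a contradiction. ∎

*Proof of Theorem 3.1.* Given $1\le\alpha<k$, apply Lemma 3.1 with $h=k$, with $1<\rho<\sqrt{k/\alpha}$, and with $m$ sufficiently large. The top rule gives the upper bound. ∎

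The same proof applies to knapsack auctions with $k$ identical units and demands in $\{1,k\}$. It also has a consequence stated purely in terms of payments.

**Corollary 3.1.** Consider a deterministic SP mechanism in which, with the other reports fixed, a bidder pays the same amount at all of her winning reports. Its ratio is at least $k$.

**Remark 1.** To beat ratio $k$, a deterministic SP mechanism must let some winner's price depend on her own report. Rewarding only losers for their invitations is not enough.

## 4 Lotteries over ID-MON Allocations

### 4.1 One Coin Suffices

The top rule performs well when the highest bid is of order $\mathrm{OPT}/\sqrt k$ or more. For the remaining profiles, we would like to post an item price of order $\mathrm{OPT}/k$. However, a bidder's invitations affect $\mathrm{OPT}$, so they would also affect which of her rivals can afford that price.

We instead compute each bidder's price from the bidders who precede her. Later bidders can cancel her purchase, but only through a test that is monotone in the set of participants. A quota on sales at each price limits the damage done by cancelled purchases.

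Let $\Phi=\mathrm{LP}_v$. For $x>0$, let $[x]$ be the largest number $2^z\le x$ with $z\in\mathbb Z$.

**Algorithm 1: Level Rule**

1. Let $A$ be the set of bidders $i\in N$ with $v_i>0$ and $|S_i|\le\sqrt k$. Order $A$ by distance from the seller. Let $P_i$ be the set of members of $A$ that precede $i$.
2. Give each $i\in A$ the *level* $\lambda_i=[\max\{\Phi(P_i),v_i\}]$.
3. Scan $A$ in order, and *admit* $i$ if all three conditions hold:
   - (a) $v_i\ge\lambda_i|S_i|/(4k)$;
   - (b) the previously admitted bidders of level $\lambda_i$ want fewer than $\sqrt k$ items in total;
   - (c) $S_i$ is disjoint from the bundle of every previously admitted bidder of level at least $\lambda_i/4$.
4. An admitted bidder $i$ wins if and only if $\Phi(A\setminus\{i\})<4\lambda_i$.

**Lemma 4.1.** The level rule is feasible and ID-MON. A reachable bidder with $|S_i|\le\sqrt k$ has finite critical bids, computable in polynomial time. No other bidder can win.

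**Lemma 4.2.** If $M$ is the highest bid and $\mathrm{SW}$ is the welfare of the level rule, then $\mathrm{OPT}\le25\sqrt k\,(M+\mathrm{SW})$.

**Theorem 4.1.** Toss a fair coin to choose between the top rule and the level rule, and use the payments of Lemma 2.1. This mechanism runs in polynomial time, is IR and SP for either outcome of the coin, and has ratio $50\sqrt k$ on every network.

*Proof.* Under the top rule, a critical bid is the highest competing bid. Lemmas 2.1 and 4.1 now give the incentive and running-time claims. The expected welfare is $(M+\mathrm{SW})/2$, so Lemma 4.2 gives the ratio. ∎

### 4.2 More Randomness Helps Little

**Theorem 4.2.** Let $b$ and $T$ be positive integers with $bT^2\le k$. The following bounds hold on trees of depth at most $T$ in which every bid is 1.

1. A lottery over fewer than $2^b$ ID-MON rules has ratio at least $T$.
2. Any lottery over ID-MON rules has ratio at least $T/\big(1+(T-1)2^{-b}\big)$.

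**Corollary 4.1.** A lottery over $m$ ID-MON rules has ratio at least $\big\lfloor\sqrt{k/\lceil\log_2(m+1)\rceil}\big\rfloor$. For $k\ge2$, every lottery over ID-MON rules has ratio at least $\frac12\big\lfloor\sqrt{k/\lceil\log_2k\rceil}\big\rfloor$.

**Remark 2.** The best ratio is $k$ for one ID-MON rule and $\Theta(\sqrt k)$ for a lottery over two. Further randomness can save at most a factor $O(\sqrt{\log k})$.

## 5 Networks of Bounded Depth

The paths in Section 3 are long. We now show that deterministic rules do much better on shallow networks.

A *score* $\Gamma$ assigns a nonnegative number to each set of bidders, using only their bundles and bids. We require that $\Gamma(\emptyset)=0$, that $\Gamma$ is nondecreasing in the set and in each bid, and that it is subadditive. Let $g$ be any classical value-monotone rule, which sees only bundles and bids.

It is tempting to run $g$ on the layer with the highest score. But withdrawing an invitation can move bidders between later layers and thereby raise a later layer's score. We therefore compare a layer with unions of the layers after it. Write $L_{(t,u]}=L_{t+1}\cup\dots\cup L_u$.

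**Algorithm 2: Layer Rule for $(\Gamma,g)$**

1. Compute the layers $L_1,\dots,L_D$ and set $t\leftarrow1$.
2. For $u=2,\dots,D$: if $\Gamma(L_{(t,u]})>(u-t)\,\Gamma(L_t)$, set $t\leftarrow u$.
3. Select the winners by running $g$ on $L_t$.

**Lemma 5.1.** The layer rule is ID-MON. On a network of depth $D$, the selected layer satisfies $\Gamma(L_t)\ge\Gamma(N)/D$.

**Theorem 5.1.** There are deterministic IR and SP mechanisms with ID-MON allocation rules that achieve, on every network of depth $D$ and without knowing $D$ in advance:

1. ratio $D$, with no bound on running time;
2. ratio $\sqrt{kD}$, in polynomial time.

At $D=1$, the second mechanism is the classical greedy auction. The first mechanism is optimal in the following sense.

**Corollary 5.1.** On networks of depth at most $D$, the best ratio of a deterministic ID-MON rule is exactly $D$ if $D\le\sqrt k$. For all $D\ge2$, it lies between $\Omega(\min\{k,D/\log D\})$ and $\min\{k,D\}$.

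## 6 Discussion

For single-minded bidders, deterministic ID-MON rules cannot improve on the worst-case guarantee of serving one bidder. One coin restores the classical order $\sqrt k$, and so does constant depth. The lower bounds concern ID-MON rather than strategyproofness in general, since the network version of VCG is efficient. Our mechanisms pay some losers and may run a deficit.

We leave three questions open. The first is whether the factor $\sqrt{\log k}$ for arbitrary lotteries can be removed from the gap. The second is whether $\sqrt{kD}$ can be improved in polynomial time at intermediate depths. The third concerns bundles of size at most $d$: Lemma 3.1 gives a deterministic lower bound of $d$, and we do not know whether $O(d)$ is attainable.

## A Related Work

**Network auctions.** The closest work is Guo et al. [2025]. Their appendix observes, when testing other rules for IP-MON, that an invitation can help a bidder by blocking her rival. Proposition 3.1 applies this effect to their ID-MON claim. Fang et al. [2024] and Li et al. [2024] design combinatorial network auctions with a focus on incentives and budget balance, whereas we study the worst-case ratio against all reachable bidders. Priority by distance comes from Kawasaki et al. [2020], and competition within layers appears in Liu et al. [2023].

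**Online packing.** On a path, ID-MON requires a winner to have won when she was the last bidder. This resembles online packing with removal, except that a removed bidder may be reinstated. Lemma 3.1 adapts the familiar sequence of one large item followed by many small ones from removable online knapsack [Iwama and Zhang, 2010]. Randomization helps in that problem too [Han et al., 2015]. Theorem 4.2 adapts the adversary of Halldórsson et al. [2002], who hide an independent set in a sequence of cliques. We realize the conflicts with few items and make the hidden bidders the inviters. Online algorithms do not directly give our upper bounds, because withdrawing invitations can delete and reorder bidders throughout the rest of the sequence.

**Classical auctions.** Mixing a highest-bidder auction with a uniform item price derived from a fractional optimum is an idea of Dobzinski et al. [2012]. The levels, quotas and cancellation test of Algorithm 1 make that idea compatible with ID-MON. The two inequalities for the greedy rule in Appendix D.2 are the analysis of Lehmann et al. [2002], written in terms of a linear program.

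## B Omitted Contents from Section 3

### B.1 Proof of Corollary 3.1

We may assume that the ratio is finite. Fix a reachable bidder and the other reports. She wins if she invites nobody and bids high enough, since otherwise the ratio would be unbounded. Let $\pi$ be her winning price.

Suppose she wins with $(v,r)$, but loses with $(v',\emptyset)$ and pays $q$. Strategyproofness for type $(v,r)$ gives $v-\pi\ge-q$. Strategyproofness for type $(v',\emptyset)$ gives $-q\ge v'-\pi$. Hence $v\ge v'$. The rule therefore satisfies (W), and the proof of Theorem 3.1 applies. ∎

## C Omitted Contents from Section 4

We use two facts about levels. If $j$ precedes $i$, then $\max\{\Phi(P_j),v_j\}\le\Phi(P_i)$, so levels are nondecreasing along the order. Also, every $i\in A$ satisfies
$$
\lambda_i\le\Phi(A)\qquad\text{and}\qquad\max\{\Phi(P_i),v_i\}<2\lambda_i. \tag{1}
$$

### C.1 Proof of Lemma 4.1

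**Feasibility.** Let $j$ and $i$ be winners, with $j$ preceding $i$. By (1), subadditivity and step 4,
$$\lambda_i\le\Phi(A)\le\Phi(A\setminus\{j\})+v_j<6\lambda_j .$$
Levels are powers of two, so $\lambda_j\ge\lambda_i/4$. Condition (c) for $i$ then gives $S_i\cap S_j=\emptyset$.

**Monotonicity.** Let a winner $i$ change her report to $(v_i',r_i')$, where $v_i'\ge v_i$ and $r_i'\subseteq r_i$. By Lemma 2.2, the set $P_i$ and its order are unchanged. So are the levels and admission decisions of its members. Her new level satisfies $\lambda_i'\ge\lambda_i$.

If $\lambda_i'=\lambda_i$, then (a) still holds, and (b) and (c) are unchanged.

If $\lambda_i'>\lambda_i$, then $\lambda_i'\ge2\lambda_i>\Phi(P_i)$. The maximum in step 2 is thus attained by her bid, so $v_i'\ge\lambda_i'$ and (a) holds. No predecessor has level $\lambda_i'$, so (b) holds. Condition (c) now refers to a subset of the bidders it referred to before, so it also holds.

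In both cases $i$ is admitted. The set $A\setminus\{i\}$ can only shrink, so she also passes step 4.

**Critical bids.** Fix the invitations of a reachable bidder $i$ with $|S_i|\le\sqrt k$. If she is the only possible member of $A$, every positive bid wins. Otherwise, suppose $v_i\ge8\Phi(A\setminus\{i\})$. Then $v_i\ge\lambda_i>4\Phi(A\setminus\{i\})$, and every predecessor has level below $\lambda_i/4$. She passes all the tests, so her critical bid is finite.

Conditions (b), (c) and step 4 depend on her bid only through her level. Once they hold at an attainable level, they hold at all higher ones. We can find the least such level by scanning the polynomially many powers of two between $\Phi(A\setminus\{i\})/4$ and $8\Phi(A\setminus\{i\})$. Her critical bid is the least bid that has this level and satisfies (a).

Bidders with $|S_i|>\sqrt k$ are excluded in step 1. ∎

### C.2 Proof of Lemma 4.2

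Put $F=\Phi(A)$. A feasible set contains at most $\sqrt k$ bidders with $|S_i|>\sqrt k$, so
$$\mathrm{OPT}\le F+\sqrt k\,M. \tag{2}$$
We may assume $F>0$. Let $\Lambda=[F]$. Call $i\in A$ *late* if $\lambda_i\ge\Lambda/2$, and *early* otherwise. Every level is at most $\Lambda$. Every admitted late bidder wins, because
$$\Phi(A\setminus\{i\})\le F<2\Lambda\le4\lambda_i .$$

**Case 1: the admitted late bidders receive at least $\sqrt k$ items.** By (a), they bid at least $\Lambda/(8k)$ per item. Hence $\mathrm{SW}\ge\Lambda/(8\sqrt k)$, which gives $F\le16\sqrt k\,\mathrm{SW}$.

**Case 2: they receive fewer than $\sqrt k$ items.** Then no late bidder fails (b). Let $X$ be the union of the bundles of the admitted bidders of level at least $\Lambda/8$.

Each of the levels $\Lambda/8$ and $\Lambda/4$ contributes fewer than $2\sqrt k$ items to $X$. This is because it holds fewer than $\sqrt k$ items before its last admission, which adds at most $\sqrt k$. Including the late bidders, we get $|X|<5\sqrt k$.

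Price every item at $\Lambda/(4k)$, and add $M$ to the price of each item in $X$. These prices cover every late bidder $i$:

- If $i$ fails (a), then $v_i<\Lambda|S_i|/(4k)$.
- If $i$ fails (c) or is admitted, then $S_i$ meets $X$, and $v_i\le M$.

The late bidders therefore have $\Phi$-value at most $\Lambda/4+5\sqrt k\,M$.

The early bidders form a prefix of the order. If this prefix is nonempty, let $e$ be its last member. Then $\lambda_e\le\Lambda/4$, so by (1) the prefix has $\Phi$-value at most $\Phi(P_e)+v_e\le\Lambda/2+M$. By subadditivity,
$$F\le\tfrac34\Lambda+(5\sqrt k+1)M\le\tfrac34F+6\sqrt k\,M .$$
Thus $F\le24\sqrt k\,M$.

In either case, (2) gives the lemma. ∎

### C.3 Proof of Theorem 4.2

**Items and bidders.** We use items $e_1,\dots,e_T$ and items $(t,u,\ell,\beta)$, where $1\le t<u\le T$, $1\le\ell\le b$ and $\beta\in\{0,1\}$. Their number is $T+bT(T-1)\le k$.

The potential bidders of *generation* $t$ are the sequences $c=(c_1,\dots,c_t)$ of strings in $\{0,1\}^b$. The children of $c$ are its $2^b$ extensions by one string. Bidder $c$ bids 1 for
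$$
S_c=\{e_t\}\ \cup\ \{(t,u,\ell,c_{t,\ell}):u>t,\ \ell\le b\}\ \cup\ \{(u,t,\ell,1-c_{u,\ell}):u<t,\ \ell\le b\}.
$$
Two bidders of generation $t$ conflict on $e_t$. If $c$ has generation $t$ and $c'$ has generation $u>t$, they can share only items of the form $(t,u,\ell,\beta)$. They share one exactly when $c_{t,\ell}=1-c'_{t,\ell}$ for some $\ell$. Hence
$$S_c\cap S_{c'}=\emptyset\iff c_t=c'_t. \tag{3}$$

**Profiles.** At $\theta^1$, the seller invites all of generation 1, and nobody else sends invitations. Given $\theta^t$ with $t<T$, we choose a reachable bidder $z_t$ of generation $t$. We obtain $\theta^{t+1}$ by letting $z_t$ invite her children.

At $\theta^T$, the bidders $z_1,\dots,z_{T-1}$ and any one reachable bidder of generation $T$ are pairwise compatible by (3). So $\mathrm{OPT}=T$.

Now consider any ID-MON rule at $\theta^T$. It has at most one winner in each generation. By (3), every winner except the deepest is one of $z_1,\dots,z_{T-1}$. If $z_t$ withdraws her invitations, the reachable part of the profile becomes that of $\theta^t$. Therefore
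$$\mathrm{SW}(\theta^T)\le1+\sum_{t<T}\mathbf 1\{z_t\text{ wins at }\theta^t\}. \tag{4}$$

**Choice of $z_t$.** The profile $\theta^t$ does not depend on the choice of $z_t$. At that profile, each rule serves at most one of the $2^b$ candidates.

If the lottery uses fewer than $2^b$ rules, choose a candidate whom none of them serves. Then (4) bounds the welfare by 1. For an arbitrary lottery, choose a candidate served with probability at most $2^{-b}$. Then (4) bounds the expected welfare by $1+(T-1)2^{-b}$. ∎

### C.4 Proof of Corollary 4.1

Take $T=\lfloor\sqrt{k/b}\rfloor$; there is nothing to prove if $T=0$. For $m$ rules, use Theorem 4.2(1) with $b=\lceil\log_2(m+1)\rceil$. For arbitrary lotteries, use Theorem 4.2(2) with $b=\lceil\log_2k\rceil$, noting that $T\le2^b$. ∎

## D Omitted Contents from Section 5

### D.1 Proof of Lemma 5.1

**Monotonicity.** Let $i\in L_t$ be a winner who raises her bid and withdraws some invitations. Primes denote the new layers and scores. By Lemma 2.2, the first $t$ layers are unchanged as sets.

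The tests with $u<t$ do not involve $i$, so their outcomes are unchanged. If $t>1$, the test with $u=t$ succeeded before. Its left side has not decreased and its right side is unchanged, so it succeeds again.

Now let $u>t$. The new depth may exceed the old depth $D$, so put $\bar u=\min\{u,D\}$. Lemma 2.2 gives $L'_{(t,u]}\subseteq L_{(t,\bar u]}$, and neither set contains $i$. Since $t$ was not replaced in the original run,
$$\Gamma'(L'_{(t,u]})\le\Gamma(L_{(t,\bar u]})\le(\bar u-t)\,\Gamma(L_t)\le(u-t)\,\Gamma'(L_t).$$
So layer $t$ is selected again. Since $g$ is value-monotone, $i$ still wins.

**Score.** Let $1=t_1<\dots<t_m$ be the successive values of $t$, and put $t_{m+1}=D+1$. For each $j\le m$, let $R_j=L_{(t_j,\,t_{j+1}-1]}$. Either $R_j$ is empty or the test at $u=t_{j+1}-1$ failed. In both cases,
$$\Gamma(R_j)\le(t_{j+1}-t_j-1)\,\Gamma(L_{t_j}). \tag{5}$$
For $j<m$, the test at $u=t_{j+1}$ succeeded. Subadditivity and (5) then give
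$$\Gamma(L_{t_{j+1}})\ge\Gamma(L_{(t_j,t_{j+1}]})-\Gamma(R_j)>\Gamma(L_{t_j}).$$
The sets $L_{t_j}$ and $R_j$ partition $N$. Hence
$$\Gamma(N)\le\sum_{j\le m}(t_{j+1}-t_j)\,\Gamma(L_{t_j})\le D\,\Gamma(L_{t_m}).\qquad∎$$

### D.2 Proof of Theorem 5.1

**Part 1.** Let $\Gamma(B)$ be the optimal welfare among the bidders in $B$. Let $g$ choose the first optimal set in a fixed order on sets. This rule is value-monotone, and Lemma 5.1 gives ratio $D$.

**Part 2.** Let $w_j=v_j^2/|S_j|$ and $\Gamma=\mathrm{LP}_w$, and let $g$ be the greedy rule, which is value-monotone. For an optimal set $O\subseteq N$, the Cauchy–Schwarz inequality gives
$$\mathrm{OPT}^2\le\Big(\sum_{j\in O}|S_j|\Big)\Big(\sum_{j\in O}w_j\Big)\le k\,\Gamma(N).$$
Let $W$ be the greedy winners in the selected layer $L_t$. For each $i\in W$, price every item of $S_i$ at $w_i$. Each $j\in L_t$ either wins or conflicts with a winner of weight at least $w_j$. These prices therefore cover $L_t$, and
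$$\Gamma(L_t)\le\sum_{i\in W}v_i^2\le\mathrm{SW}^2 .$$
Lemma 5.1 now gives $\mathrm{OPT}^2\le kD\,\mathrm{SW}^2$.

**Payments.** In both parts, a bidder $i\in L_t$ wins exactly when three conditions hold:

1. $g$ selects her from $L_t$;
2. $t=1$, or the test at $u=t$ succeeds;
3. every later test against $L_t$ fails.

Each condition is monotone in her bid and holds for all sufficiently large bids. Her critical bids are thus finite, and Lemma 2.1 gives IR and SP.

For Part 2, it remains to compute the three thresholds. The first is the classical greedy threshold. Each of the other two compares $\Gamma(B)$, for a set $B\ni i$, with a number $c$ that does not depend on $v_i$. As a function of $w_i$, the value $\Gamma(B)$ is convex, nondecreasing and unbounded. So unless the condition already holds at $w_i=0$, its threshold is the largest $w_i$ with $\Gamma(B)\le c$.

By duality, this threshold is the maximum price of $S_i$ over item prices that cover $B\setminus\{i\}$ and total at most $c$. That is a linear program. The squares of all critical bids can therefore be computed exactly in polynomial time. ∎

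### D.3 Proof of Corollary 5.1

The upper bounds come from the top rule and Theorem 5.1(1). If $D\le\sqrt k$, Theorem 4.2(1) with $b=1$ and $T=D$ gives the lower bound $D$.

For general $D\ge2$, put
$$\rho=2,\qquad m=\lceil\log_2D\rceil,\qquad h=\min\{k,\lfloor(D-1)/m\rfloor\}.$$
Then $h\ge1$, $1+hm\le D$ and $h/4<2^m$. By Lemma 3.1, the ratio is at least $h/4=\Omega(\min\{k,D/\log D\})$. ∎
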